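# The size of linear formulations that improve on the free-flow guarantee for the time-dependent profitable tour problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far a linear formulation of the time-dependent profitable tour problem can be strengthened. The objective is makespan plus uncollected profit. There are $H$ speed periods, and the speed of each arc varies by a factor of at most $\rho$. Ignoring congestion gives a bound within a factor $\rho$ of the optimum. For fixed $\rho>1$, $\omega\ge3$ and $\gamma>0$, and large $H$, we construct networks of treewidth at most $\omega$, with $n=H^{O(1)}$ vertices, on which every profit-independent formulation with at most $\rho^{(\omega-2-\gamma)H}$ inequalities has gap at least $\rho-o(1)$. Conversely, $n^{O(\omega)}(\rho^H/\varepsilon)^{\omega+1}$ inequalities always suffice for gap $1+\varepsilon$ at treewidth $\omega$. We also analyze the formulation and cuts of Lera-Romero and Miranda-Bront when extra breakpoints are allowed. On acyclic networks, $\rho^H$ breakpoints per arc, up to polynomial factors, suffice for gap $1+\varepsilon$, and as many can be necessary for gap $\rho-\varepsilon$. At treewidth four, the gap can tend to $\rho$ for every choice of breakpoints.

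**Keywords:** Profitable Tour Problem; Time-Dependent Travel Times; Extended Formulations; Integrality Gap

## 1 Introduction and literature review

In the model of Ichoua et al. (2003), the planning horizon is divided into speed periods, and each arc has a constant speed in each period. The simplest lower bound for a routing problem in this model lets every arc run at its top speed. If speeds vary by a factor of at most $\rho$, this *free-flow bound* is within a factor $\rho$ of the optimum (see Hansknecht et al. (2018), Theorem 3.3). Cordeau et al. (2014) derive a finer bound from a time-independent problem.

Another line of work models time explicitly. Sun et al. (2018) and Montero et al. (2017) use variables for each linear piece of each travel time function. Lera-Romero & Miranda-Bront (2021) compress this model into a formulation called CTTBF. They strengthen it with generalized cut set inequalities (GCS), time-dependent flow inequalities (TDFI) and time-dependent cut set inequalities (TDCSI), and they propose looking for further time-dependent families. Their problem arises in column generation, where the network is fixed and the profits change. This suggests asking how large a formulation for one network must be in order to guarantee a factor better than $\rho$ for all profits.

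The closest negative results do not answer this question. Hansknecht et al. (2018) prove that the time-dependent traveling salesman problem (TSP) has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$. They add a penalty for lateness to an instance that is already hard without congestion. Unconditional bounds on formulation size go back to Yannakakis (1991). They include weakly exponential bounds for knapsack polytopes (Pokutta & Van Vyve (2013)) and for approximate constraint satisfaction (Kothari et al. (2017)). Recently, Pelleriti & Pokutta (2026) obtained exponential bounds for these problems and for approximating the metric TSP within $1.0088$. These results leave the constant in the exponent unspecified. We know of no earlier lower bound on formulation size in terms of the number of speed periods.

### 1.1 Our contributions

We work on networks of bounded treewidth $\omega$. There the time-independent problem has an exact formulation of polynomial size, so any further growth is due to congestion. Profits are nonnegative, time is the only resource, and $\rho>1$ is fixed.

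First, we show that the worst-case size needed to improve on the factor $\rho$ by a constant lies between $\rho^{(\omega-2-\gamma)H}$, for any $\gamma>0$, and $\rho^{(\omega+1)H}$ times a polynomial (Propositions 3 and 7). The lower bound holds for $\omega\ge3$ and allows any variables and inequalities that do not depend on the profits. The upper bound already achieves gap $1+\varepsilon$.

Second, on acyclic networks we determine the exact exponential rate, $\rho^H$, of the number of breakpoints that CTTBF with the three families of cuts needs in the worst case (Proposition 8).

Third, we give an explicit network with $H+21$ vertices on which this relaxation has gap at least $\rho-O(\rho^{-H})$, however many breakpoints are added (Proposition 9).

Section 2 gives the definitions and Section 3 the upper bound. Section 4 proves the general lower bound, Section 5 treats CTTBF, and Section 6 concludes. One proof is deferred to Appendix A.

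## 2 Problem definition

A *network* is a digraph $D=(V,A)$ with $n=|V|$, a start depot $v_s$ with no entering arcs, an end depot $v_e$ with no leaving arcs, and lengths $L_a>0$. The other vertices are *customers*. Treewidth refers to the underlying undirected graph.

The horizon $[0,T]$ is divided into $H$ *speed periods*. In each of them, each arc has a constant speed in $[1/\rho,1]$. The last speeds persist after $T$. A vehicle entering arc $a$ at time $t$ leaves it at the time $\varphi_a(t)$ when it has covered distance $L_a$. The function $\varphi_a$ is continuous, strictly increasing and piecewise linear.

A *route* $P$ is an elementary $v_s$–$v_e$ path, started at time $0$. Its length $L(P)$ and makespan $c_P$ satisfy $L(P)\le c_P\le\rho L(P)$. We assume $T\ge\rho L(P)$ for all routes, so that all are feasible. For profits $p\in\mathbb R^V_{\ge0}$, let
$$z(p)=\min_P\Big\{c_P+\sum_{v\notin P}p_v\Big\}.$$
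This is the profitable tour objective plus the constant $\sum_v p_v$, which makes ratios meaningful. Replacing $c_P$ by $L(P)$ gives the free-flow bound.

### 2.1 Formulations and gaps

A *formulation* is a polyhedron $Q$ in variables $y\in\mathbb R^V$, $c\in\mathbb R$ and any number of auxiliary variables. For every route $P$, it must contain a point in which $y$ is the incidence vector of $P$ and $c=c_P$. It may depend on the network in any way, but not on $p$. Its *size* is its number of inequalities; equations are free. Let
$$z_Q(p)=\inf_Q\Big\{c+\sum_v p_v(1-y_v)\Big\}.$$
The *gap* of $Q$ is the least $g\ge1$ such that $z(p)\le g\,z_Q(p)$ for all $p\ge0$, or $\infty$ if there is none.

### 2.2 The breakpoint relaxation

A *discretization* $\mathcal T$ divides $[0,T]$, for each arc $a$, into finitely many closed intervals $I$, called *pieces*, on which $\varphi_a(t)=\alpha_a^It+\beta_a^I$. A pair $(a,I)$ is a *time-dependent arc*. The variables $x_a^I\ge0$ form a unit $v_s$–$v_e$ flow, and $y_v\le1$ is the flow through $v$. With $t_{v_s}=0$ and $c=t_{v_e}$, the time variables satisfy
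$$(\min I)\,x_a^I\le t_a^I\le(\max I)\,x_a^I, \tag{1}$$
$$\sum_{a\in\delta^-(v),\,I}(\alpha_a^It_a^I+\beta_a^Ix_a^I)\le t_v\quad(v\ne v_s),\qquad \sum_{a\in\delta^+(v),\,I}t_a^I=t_v\quad(v\ne v_e). \tag{2}$$
CTTBF merges some of the variables $t_a^I$. This does not change the feasible values of $x$, $y$ and $t_v$ (Lera-Romero & Miranda-Bront (2021), proof of Proposition 1).

We call $(a',I')$ a *successor* of $(a,I)$ if $a'$ leaves the head of $a$ and $\varphi_a(I)\cap I'\ne\emptyset$. For a set $S$ of time-dependent arcs, none entering $v_e$, let $\hat\delta^+(S)$ be the set of their successors outside $S$. The TDCSI for $S$ and a customer $v$ is
$$x\big(\{(a,I)\in S\cup\hat\delta^+(S): a\text{ enters }v\}\big)\le x\big(\hat\delta^+(S)\big). \tag{3}$$
The TDFI are the cases in which all arcs of $S$ enter $v$. The GCS require the flow leaving any set of customers containing $v$ to be at least $y_v$. We write $R(\mathcal T)$ for the relaxation with all three families.

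A *chain* is a sequence of time-dependent arcs from $v_s$ to $v_e$, each a successor of the previous one. It may repeat vertices.

**Proposition 1.** *Suppose that, for each customer $v$, the vector $x$ is a convex combination of chains that enter $v$ at most once. Then $x$ satisfies the GCS, TDFI and TDCSI.*

*Proof.* Such a chain contributes at most one to the left side of (3). If it contributes one, it contains an arc of $\hat\delta^+(S)$, because its last arc is not in $S$. Likewise, a chain that visits $v$ leaves every set of customers containing $v$. □

## 3 Formulations from rounded times

Fix $0<\varepsilon\le1$, put $\delta=\varepsilon/(2n\rho^{H-1})$, and define
$$G=\{j\delta L_a: a\in A,\ j=0,\dots,\lceil\rho n/\delta\rceil\}.$$
Then $|G|=O(n^4\rho^H/\varepsilon)$. For a route with arcs $a_1,\dots,a_r$, set $\tilde t_0=0$, and let $\tilde t_j$ be the largest point of $G$ strictly below $\varphi_{a_j}(\tilde t_{j-1})$. The *rounded makespan* is $\tilde c_P=\tilde t_r$.

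**Proposition 2.** *Every route satisfies $c_P/(1+\varepsilon)\le\tilde c_P\le c_P$.*

*Proof.* By monotonicity, rounded times never exceed true times.

Outside finitely many points, the derivative of the arrival function of a path is the product, over its arcs, of the speed on entry divided by the speed on exit. Each factor is at most $\rho$, and it equals $1$ unless the speed period changes during that arc. Hence the arrival function of every path is $\rho^{H-1}$-Lipschitz.

Let $L$ be the length of the longest arc of $P$, so that $L\le c_P\le\rho nL$. Each rounding subtracts at most $\delta L$, and therefore changes the final arrival by at most $\rho^{H-1}\delta L$. The total change is at most $\varepsilon c_P/2$, and $1-\varepsilon/2\ge1/(1+\varepsilon)$. □

**Proposition 3** (Upper bound)**.** *Every network of treewidth $\omega$ has a formulation of size $n^{O(\omega)}(\rho^H/\varepsilon)^{\omega+1}$ with gap at most $1+\varepsilon$. It also has one of size $n^{O(\omega)}$ that attains the free-flow bound.*

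*Proof.* We use a construction of Kolman & Koutecký (2015). Consider a constraint satisfaction problem with $n$ variables, domains of size at most $\Delta$, and a constraint graph of treewidth $\omega$. The convex hull of its solutions, written with one indicator per variable and value, has an extended formulation of size $O(\omega n\Delta^{\omega+1})$.

Give each vertex a variable. Its value is either "unvisited" or a tuple consisting of a previous vertex, a next vertex, a position in $\{0,\dots,n-1\}$ and a time in $G$. The depot $v_s$ has no previous vertex and has position and time $0$. The depot $v_e$ has no next vertex. For each arc $uv$, require that $u$ names $v$ as next exactly when $v$ names $u$ as previous. In that case, the position must increase by one and the time must follow the rounding rule.

The positions exclude cycles, so the solutions are the routes with their rounded times. Both $y$ and $\tilde c_P$ are linear in the indicators, and $\Delta\le n^3|G|+1$. Adding $c\ge\tilde c_P$ gives the first claim by Proposition 2. For the second, omit the times and add $c\ge L(P)$. □

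## 4 A lower bound for all linear formulations

We build a network in which a route that serves the required customers is punctual only if it solves $k$ subset sum equations. Any other such route is slightly delayed, and a final stretch of road turns that delay into a factor of almost $\rho$.

### 4.1 Amplifying a delay

Let $\sigma=1-1/\rho$. A *tail* with $h$ arcs and opening time $\theta$ is a path ending at $v_e$ whose $i$-th arc has length $L_i=\sigma\rho^{i-1}$. Put $\theta_0=\theta$ and $\theta_i=\theta_{i-1}+L_i$. The $i$-th arc has speed $1$ during $[\theta_{i-1},\theta_i]$ and speed $1/\rho$ otherwise. The total length is
$$\Gamma=(\rho^h-1)/\rho.$$

A vehicle that enters at time $\theta$ needs time $\Gamma$. *One that enters at time $\theta+\sigma$ or later needs time $\rho\Gamma$.* Indeed, $\theta+\sigma=\theta_1$. A vehicle entering arc $i$ no earlier than $\theta_i$ spends $\rho L_i=L_{i+1}$ on it, and so enters the next arc no earlier than $\theta_{i+1}$.

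### 4.2 A network that tests equations

Write $[N]=\{1,\dots,N\}$. Take positive integer vectors $w_1,\dots,w_k\in\mathbb Z^N$, with $\Lambda_j=\sum_e w_{j,e}$, and integers $0\le W_j\le\Lambda_j$. Consider the system
$$w_j\cdot s=W_j\quad(j\in[k]),\qquad s\in\{0,1\}^N. \tag{4}$$
Its network is defined as follows.

(i) *Lanes.* For $j\in[k+1]$, lane $j$ is a path on vertices $u_{j,0},\dots,u_{j,N}$. Odd lanes are directed towards increasing indices and even lanes towards decreasing ones. The arc between $u_{j,e-1}$ and $u_{j,e}$ is written $\mathrm{in}(j,e)\to\mathrm{out}(j,e)$. For $j\le k$, *turn* $j$ is an arc from the last vertex of lane $j$ to the first vertex of lane $j+1$. Lane $1$ starts at $v_s$.

(ii) *Stations.* Station $e\in[N]$ has vertices $o_{1,e},\dots,o_{k,e}$ and a *gate* $g_e$. It has the detours $\mathrm{in}(j,e)\to o_{j,e}\to\mathrm{out}(j,e)$ for $j\le k$, and the *gate path*
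$$\mathrm{in}(k+1,e)\to g_e\to o_{1,e}\to\dots\to o_{k,e}\to\mathrm{out}(k+1,e).$$

(iii) *Lengths.* Arcs entering lane vertices have length $1$. The two arcs at $g_e$ have length $w_{1,e}/2$. All other arcs entering $o_{j,e}$ have length $w_{j,e}$.

(iv) *Speeds.* Turn $j$ has speed $1$ during the unit interval starting at time $jN+j-1+W_1+\dots+W_j$, and speed $1/\rho$ otherwise. Lane and station arcs always have speed $1$.

(v) *Tail.* Lane $k+1$ is followed by a tail with $h$ arcs and opening time $\theta=(k+1)N+k+\sum_j\Lambda_j$.

Every route has length at most $F=\theta+\Gamma$, and we take $T=\rho F$. There are $H=h+2k+2$ speed periods. A route is *complete* if it visits every vertex other than the gates.

**Proposition 4.** *The network has treewidth at most $k+2$. Its complete routes correspond bijectively to the vectors $s\in\{0,1\}^N$, and the route of $s$ misses $g_e$ exactly when $s_e=1$. This route has makespan $F$ if $s$ solves (4), and makespan at least $\rho\Gamma$ otherwise.*

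*Proof.* Sweep the stations in the direction of lane $k+1$, keeping one vertex of each lane in a bag. At station $e$, move one further vertex of the bag along $g_e,o_{1,e},\dots,o_{k,e}$. Advance lane $j$ while $o_{j,e}$ is in the bag, and advance lane $k+1$ last. Each move inserts the new vertex before deleting the old one, so bags have at most $k+3$ vertices. Each turn lies in the first or last bag, and the tail can be appended. This is a path decomposition of width at most $k+2$.

Consider a complete route and $j\le k$. If it uses $\mathrm{in}(j,e)\to o_{j,e}$, it can enter $\mathrm{out}(j,e)$ only from $o_{j,e}$. Otherwise it uses the lane arc, and hence neither arc of the detour. So $o_{j,e}$ is entered and left either along its detour or along the gate path. Consecutive vertices of the gate path share an arc, so the same alternative holds for all $j$. Put $s_e=1$ for the detours and $s_e=0$ for the gate path. Every $s$ gives exactly one complete route.

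Every complete route has length $\theta$ before the tail. If $s$ solves (4), the route enters each turn as its fast interval opens, and it finishes at $F$. Otherwise, consider the first violated equation. The route enters the corresponding turn at a different integer time, so it covers only $1/\rho$ in its first unit of time there. It loses at least $\sigma$. No speed exceeds $1$, so it enters the tail at $\theta+\sigma$ or later. □

### 4.3 A hard system with small coefficients

Fix integers $k\ge1$ and $d\ge4$. For a large multiple $m$ of $k$, put
$$\lambda=m^{4d+6},\qquad\ell=\lambda^d.$$
A *point* is an element $(i,a)$ of $[m]\times[\ell]$, and it belongs to *part* $i$. A *pair* is a set of two points in different parts. The points and pairs are the $N$ *items*, and $N+1\le m^2\ell^2$. For $b\in[\ell]^m$, let $s^b\in\{0,1\}^N$ select the points $(i,b_i)$ and all pairs among them.

We encode these vectors with little more than the minimum number of digits. The tool is the convexity argument of Behrend (1946), which Abboud et al. (2019) used for the same purpose in conditional lower bounds for subset sum.

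**Proposition 5.** *For large $m$, there is a system (4) with $\Lambda_j\le(\lambda\ell)^{m/k}$ for all $j$ whose solutions are exactly the vectors $s^b$.*

*Proof.* Split $[m]$ into $k$ groups of equal size. Let $E_i$ be the set of pairs meeting part $i$. For $e\in E_i$, write $(i,e(i))$ for its point in that part. For each group $M$, list the following equations in this order.

(a) Exactly $m(m+1)/2$ items are selected.

(b) For each $i\in M$, exactly one point of part $i$ is selected.

(c) For each $i\in M$, exactly $m-1$ pairs of $E_i$ are selected.

(d) For each $i\in M$,
$$\sum_{e\in E_i}e(i)s_e+(m-1)\sum_a(\ell-a)s_{(i,a)}=(m-1)\ell.$$

(e) Finally,
$$\sum_{i\in M}\Big[\sum_{e\in E_i}e(i)^2s_e+(m-1)\sum_a(\ell^2-a^2)s_{(i,a)}\Big]=|M|(m-1)\ell^2.$$

Assign the radices $N+1$, $m^2$, $m^2$ and $m\ell$ to the equations of types (a), (b), (c) and (d), respectively. If all earlier equations hold, the residual of such an equation is smaller in absolute value than its radix.

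Multiply each equation by the product of all earlier radices, and add. This is the equation of (4) for $M$. It implies the whole list. Indeed, the first nonzero residual cannot be that of (e), and any other would be divisible by its radix.

The weights are positive because of (a). The list has at most $4m$ equations, with coefficients between $0$ and $m\ell^2$. Hence, for large $m$,
$$\Lambda_j\le4m^6\ell^6\,(m^5\ell)^{m/k}\le(\lambda\ell)^{m/k}.$$

Every $s^b$ satisfies all the lists. Conversely, a solution selects one point $(i,b_i)$ in each part. By (c), (d) and (e),
$$\sum_{i\in M}\sum_{e\in E_i}(e(i)-b_i)^2s_e=0$$
for every group. So selected pairs join selected points, and by (a) all $\binom m2$ such pairs are selected. □

A *coloring* is a map $\kappa:[m]\times[\ell]\to\mathbb Z_{m-1}$. Let $f(b,\kappa)$ be the number of monochromatic pairs selected by $s^b$. By the pigeonhole principle, $f\ge1$.

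**Proposition 6.** *Let $m$ be large. If $f(b,\kappa)-1/m=\sum_{t=1}^r X_t(b)Y_t(\kappa)$ for all $b$ and $\kappa$, with all $X_t,Y_t\ge0$, then $r>(\ell/\lambda^3)^m$.*

The proof is in Appendix A.

### 4.4 The main result

**Proposition 7** (Lower bound)**.** *Fix $\rho>1$, an integer $\omega\ge3$, and $\gamma>0$. For every sufficiently large $H$, there is a network with $H$ speed periods, $H^{O(1)}$ vertices and treewidth at most $\omega$ on which every formulation of size at most $\rho^{(\omega-2-\gamma)H}$ has gap at least $\rho-o(1)$, as $H\to\infty$.*

*Proof.* Put $k=\omega-2$ and $h=H-2k-2$, and fix an integer $d\ge\max\{4,5k/\gamma\}$. Let $m$ be the largest multiple of $k$ with $(\lambda^2\ell)^{m/k}\le\rho^H$. The logarithm of the left side is a constant times $m\log m$. Hence $m\to\infty$, $m=O(H)$ and $(\lambda^2\ell)^m=\rho^{(k-o(1))H}$. For large $H$,
$$(\ell/\lambda^3)^m=\rho^{\left(k-\frac{5k}{d+2}-o(1)\right)H}\ge\rho^{(k-\gamma)H}+1. \tag{5}$$

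Take the network of the system in Proposition 5. It has $O(kN+h)=H^{O(1)}$ vertices. Also $\theta=O(\lambda^{-m/k}\rho^H)$ and $\Gamma=\Theta(\rho^H)$, so $F=(1+o(1))\Gamma$.

For a coloring $\kappa$, let $p^\kappa$ give profit $\rho F$ to every vertex that is not a gate and to the gate of every monochromatic pair. The other gates have profit $0$. A route that collects all the profit is complete, and its vector $s$ selects no monochromatic pair. So $s$ is not of the form $s^b$, and the makespan is at least $\rho\Gamma$. Every other route forgoes at least $\rho F$. Therefore
$$z(p^\kappa)\ge\rho\Gamma\quad\text{for all }\kappa. \tag{6}$$

Let $Q$ have $r\le\rho^{(k-\gamma)H}$ inequalities. For each $b$, fix a point of $Q$ representing the route of $s^b$. Its objective value under $p^\kappa$ is $F+\rho Ff(b,\kappa)$.

Suppose that $z_Q(p^\kappa)\ge F+\rho F/m$ for all $\kappa$. We argue as in Yannakakis (1991). By Farkas' lemma, the objective minus $F+\rho F/m$ equals, on $Q$, a nonnegative constant plus a nonnegative combination of the $r$ slacks. The coefficients depend only on $\kappa$, and the slacks at the fixed points depend only on $b$. Dividing by $\rho F$ writes $f-1/m$ as a sum of $r+1$ nonnegative products. This contradicts Proposition 6 and (5).

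So some $\kappa$ has $z_Q(p^\kappa)<(1+\rho/m)F=(1+o(1))\Gamma$, and (6) completes the proof. □

### 4.5 Variants

**Remark 1** (Additive error)**.** The error $z-z_Q$ does not depend on the constant added to the objective. In the proof it is at least $(\rho-1-o(1))F$. The free-flow bound errs by at most $(\rho-1)F$ on the same network.

**Remark 2** (Exponential families of cuts)**.** Take $k=1$, a rational $\rho$ and any subset sum instance, with profit $\rho F$ on all vertices except the gates. A tail of $O(\log\theta)$ arcs makes $\theta/\Gamma$ smaller than any given positive constant. The optimum is at most $F$ if the instance is solvable, and at least $\rho\Gamma$ otherwise. So, unless $\mathcal P=\mathcal{NP}$, no lower bound computable in polynomial time guarantees a factor $\rho-\varepsilon$ at treewidth three.

## 5 The strength of the time-dependent inequalities

### 5.1 Acyclic networks

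**Proposition 8.** *Fix $\rho>1$ and $0<\varepsilon\le1$.*

*(i) Every acyclic network has a discretization $\mathcal T$ with $O(H+n^4\rho^H/\varepsilon)$ pieces per arc for which $R(\mathcal T)$ has gap at most $1+\varepsilon$. Only the TDFI are needed.*

*(ii) For large $H$, there is an acyclic network with $H$ speed periods and $O(H)$ vertices on which $R(\mathcal T)$ has gap greater than $\rho-\varepsilon$ unless some arc has $\Omega(\varepsilon^2\rho^H)$ pieces.*

*Proof.* (i) Add the points of $G\cap[0,T]$ to the $O(H)$ breakpoints of each arc. At each customer, the TDFI are Hall's conditions for assigning the flow on entering time-dependent arcs to their successors. As $D$ is acyclic, any feasible $x$ is therefore a convex combination of chains, each following a route.

On such a chain $(a_1,I_1),\dots,(a_r,I_r)$, we have $\min I_j\ge\tilde t_{j-1}$ by induction. Indeed, $I_{j+1}$ contains a point that is at least $\varphi_{a_j}(\tilde t_{j-1})>\tilde t_j$, and the breakpoint $\tilde t_j$ is not interior to $I_{j+1}$.

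By (1) and (2), $t_{v_e}$ is at least the weighted average of $\varphi_{a_r}(\min I_r)$ over the chains. This is at least the weighted average of $\tilde c_P$. The vector $y$ is the same average of the incidence vectors, so Proposition 2 gives the claim.

(ii) Put $K=\lceil\rho^2/\varepsilon\rceil$ and $h=H-2$. Let $\nu$ be the largest integer with $K(4\nu+2^\nu)\le\Gamma$. Connect in series $\nu$ diamonds, a *bridge* arc of length $1$, another $\nu$ diamonds, and a tail with $h$ arcs and opening time $\theta=4\nu+2^\nu-1$. The $i$-th diamond of each half consists of two paths with two arcs each, of lengths $2$ and $2+2^{i-1}$. All speeds outside the tail are $1$, and $T=\rho(2\theta+K+\Gamma)$.

For each integer $t$ with $2\nu\le t<2\nu+2^\nu$, some route $P_t$ reaches the bridge at time $t$ and makes the opposite choices in the second half. It enters the tail at $\theta+1$. With profit $\rho\Gamma$ on the vertices of $P_t$ and $0$ elsewhere, the optimum is at least $\rho\Gamma$.

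Suppose that the bridge has fewer than $2^\nu/K$ pieces. Then one piece contains $K+1$ consecutive integers $t-1,\dots,t+K-1$ of this range. Consider two schedules on $P_t$ that reset the clock at the start of the bridge and otherwise follow the travel times. The first resets it to $t-1$ and has weight $1-1/K$. The second resets it to $t+K-1$ and has weight $1/K$.

Both schedules give chains, since the piece also contains $t$. Their average departure time on the bridge is $t$, so their combination satisfies (1) and (2). By Proposition 1, it lies in $R(\mathcal T)$. It collects all the profit and has value
$$\Big(1-\frac1K\Big)(\theta+\Gamma)+\frac{\theta+K+\rho\Gamma}{K}\le\Big(1+\frac\rho K\Big)\Gamma,$$
because $\theta+1\le\Gamma/K$. The gap is thus at least $\rho/(1+\rho/K)>\rho-\varepsilon$. Finally, $2^\nu/K=\Omega(\varepsilon^2\rho^H)$. □

### 5.2 Networks with cycles

**Proposition 9.** *Fix $\rho>1$. For every $H\ge7$, there are a network with $H$ speed periods, $H+21$ vertices and treewidth at most four, and profits $p$, such that every discretization $\mathcal T$ satisfies*
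$$z(p)\ge\big(\rho-O(\rho^{-H})\big)\,z_{R(\mathcal T)}(p).$$

*Proof.* Use Section 4.2 with $k=2$, $N=4$, $h=H-6$ and
$$w_1=(5,1,3,3),\qquad w_2=(3,5,3,1),\qquad W_1=W_2=6.$$
Then $\theta=38$. Give profit $\rho F$ to every vertex except the gates. The first equation is solved only by the sets $\{1,2\}$ and $\{3,4\}$, and neither solves the second. Hence $z(p)\ge\rho\Gamma$.

Consider the eight walks obtained from the following choices:

- lane 1 takes its detours at stations $\{1,2\}$ or $\{3,4\}$;
- lane 2 takes its detours at stations $\{1,3\}$ or $\{2,4\}$;
- lane 3 takes the gate paths at stations $\{1,4\}$ or $\{2,3\}$.

The added lengths are always $6$, $6$ and $12$, so every walk finishes at $F=38+\Gamma$. For each arc and departure time, fix a piece containing that time. The walks then become chains. Their average satisfies (1) and (2), with $y_v=1/2$ at the gates and $y_v=1$ elsewhere.

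The timing in one lane does not depend on the choices in the others. So any distribution that takes each lane's two options with probability $1/2$ gives the same average. For $v=o_{j,e}$, correlate lanes $j$ and $3$ so that exactly one of them visits $v$. No walk repeats a vertex of any other type. By Proposition 1, the average lies in $R(\mathcal T)$, so $z_{R(\mathcal T)}(p)\le38+\Gamma$. □

## 6 Conclusions

On networks of fixed treewidth $\omega\ge3$, improving on the free-flow guarantee and coming within $1+\varepsilon$ of the optimum both require worst-case size $\rho^{\Theta(\omega H)}$, up to polynomial factors. In particular, no further profit-independent family of cuts with a polynomial-size extended formulation can give CTTBF a guarantee of $\rho-\varepsilon$.

These are worst-case statements. The networks use precisely timed periods of very different lengths, so they do not conflict with the good behavior of the cuts on benchmarks. We have not determined the coefficient of $H$ within the range from $\omega-2$ to $\omega+1$. On acyclic networks, our lower bound covers only the breakpoint relaxation, and we do not know whether another formulation can be much smaller.

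## A Proof of Proposition 6

We follow the strategy of Kothari et al. (2017), who test a pseudo-distribution against functions with decaying Fourier coefficients. The partition in Step 2 comes from Göös et al. (2016, 2017). We choose the parameters so that the bound is close to the number $\ell^m$ of vectors $b$.

Put $q=m-1$ and $\kappa(b)=(\kappa(i,b_i))_{i\in[m]}\in\mathbb Z_q^m$. Random choices are uniform and independent unless stated otherwise.

**Step 1: a signed density.** For $\alpha\in\mathbb Z_q^m$, let $\chi_\alpha(z)=\exp(2\pi\mathrm i\,\alpha\cdot z/q)$. If the support $S$ of $\alpha$ is not $[m]$, let $\mu_\alpha$ be the mean of $\chi_\alpha$ over injective assignments $S\to\mathbb Z_q$. Otherwise let $\mu_\alpha=0$. The function $\mu=\sum_\alpha\mu_\alpha\overline{\chi_\alpha}$ is real, and $|\mu|\le m^m$.

A restriction of a uniform injection is a uniform injection. Expanding in characters therefore gives the following property.

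(∗) If $g$ depends only on the coordinates in some $S\ne[m]$, then $\mathbb E_z[\mu g]$ is the mean of $g$ over injective assignments to $S$.

The vector $\kappa(b)$ is uniform, and $f$ counts its pairs of equal coordinates. Hence
$$\mathbb E_{b,\kappa}\big[\mu(\kappa(b))\,(f(b,\kappa)-1/m)\big]=-1/m. \tag{7}$$

**Step 2: spread sets.** Call a nonempty $B'\subseteq[\ell]^m$ *spread* if there is $J\subseteq[m]$ with $|J|>m/d$ such that:

- the coordinates outside $J$ are constant on $B'$;
- $\Pr_{b\in B'}[b_S=u]\le\lambda^{-|S|}$ for all $S\subseteq J$ and $u\in[\ell]^S$.

Every $B\subseteq[\ell]^m$ is a disjoint union of spread sets and a remainder of size at most $\lambda^{2m}$. To see this, suppose that the current remainder $B_0$ is larger. Choose an inclusion-maximal $U\subseteq[m]$, possibly empty, such that $\Pr_{b\in B_0}[b_U=u]\ge\lambda^{-|U|}$ for some $u$. Put $B'=\{b\in B_0:b_U=u\}$ and $J=[m]\setminus U$.

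Maximality gives the probability bounds. Also $\ell^{|J|}\ge|B'|>\lambda^m$, so $|J|>m/d$. Remove $B'$ and repeat.

**Step 3: the density is almost nonnegative on a spread set.** We claim that every spread set $B'$ satisfies
$$\Pr_\kappa\big[\mathbb E_{b\in B'}\,\mu(\kappa(b))<-m^{-m}\big]\le m^m2^{-m^2}. \tag{8}$$
For $\alpha$ with nonempty support $S\subseteq J$, define
$$\psi_\alpha=\mathbb E_{b\in B'}\,\chi_\alpha(\kappa(b))=\sum_{u\in[\ell]^S}\Pr_{b\in B'}[b_S=u]\prod_{i\in S}\xi_{i,u_i},$$
where $\xi_{i,a}=\exp(2\pi\mathrm i\,\alpha_i\kappa(i,a)/q)$. These variables are independent, with mean zero and modulus one.

Let $\|\cdot\|$ be the $L^{m^2}$ norm over $\kappa$. Symmetrization and Khintchine's inequality give
$$\Big\|\sum_a C_a\xi_{i,a}\Big\|\le2m\Big(\sum_a|C_a|^2\Big)^{1/2}$$
for complex constants $C_a$. By conditioning and Minkowski's inequality, the same holds with $\|C_a\|$ in place of $|C_a|$ when the $C_a$ depend only on the colors in other parts. Apply this once for each $i\in S$. With $\beta=m^{-2d-1}$ and $m\ge4$, we obtain
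$$\|\psi_\alpha\|\le(2m)^{|S|}\Big(\sum_u\Pr_{b\in B'}[b_S=u]^2\Big)^{1/2}\le(2m\lambda^{-1/2})^{|S|}\le(\beta/2)^{|S|}.$$
By Markov's inequality and a union bound, $|\psi_\alpha|\le\beta^{|S|}$ for all these $\alpha$, except with probability at most $m^m2^{-m^2}$.

Fix a coloring satisfying these bounds. For $b\in B'$, the restriction of $\kappa(b)$ to $U=[m]\setminus J$ is a constant $\zeta$. Let $g(z)=q^{|U|}\mathbf 1[z_U=\zeta]$ and $\psi_0=1$. Fourier inversion gives
$$\mathbb E_{b\in B'}\,\mu(\kappa(b))=\sum_{\operatorname{supp}\alpha\subseteq J}\psi_\alpha\,\mathbb E_z[\mu g\overline{\chi_\alpha}].$$
There are three kinds of terms.

- The term $\alpha=0$ equals $e_0=\mathbb E_z[\mu g]$, which is nonnegative by (∗).
- If the support is a nonempty proper subset of $J$, then (∗) gives $|\mathbb E_z[\mu g\overline{\chi_\alpha}]|\le e_0$. These terms have total modulus at most $e_0((1+q\beta)^m-1)\le e_0$.
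- Since $\mathbb E_z g=1$, the terms with support $J$ have total modulus at most $m^m(q\beta)^{|J|}\le m^{m-2d|J|}\le m^{-m}$.

The sum is at least $-m^{-m}$, which proves (8).

**Step 4: summing over the factorization.** Let $\Phi(b,\kappa)=\mu(\kappa(b))+m^{-m}$, so that $\Phi\ge-m^m$. Take any $B\subseteq[\ell]^m$ and any set $C$ of colorings. Partition $B$ as in Step 2 and apply (8) to each spread set. For large $m$,
$$\mathbb E[\Phi\,\mathbf 1_B(b)\mathbf 1_C(\kappa)]\ge-m^m\big(m^m2^{-m^2}+(\lambda^2/\ell)^m\big)\ge-\eta,\qquad\text{where }\eta=2m^m(\lambda^2/\ell)^m.$$

Integrating over the level sets of $X_t$ and $Y_t$ gives
$$\mathbb E[\Phi X_tY_t]\ge-\eta\,(\max X_t)(\max Y_t)\ge-\eta m^2,$$
because $X_tY_t\le f\le m^2$ everywhere. Summing over $t$ and using (7),
$$-r\eta m^2\le\mathbb E[\Phi\,(f-1/m)]\le-\frac1m+m^{2-m}\le-\frac1{2m}.$$
Therefore $r\ge(\ell/\lambda^2)^m/(4m^{m+3})>(\ell/\lambda^3)^m$. □
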